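# Leveraged Matrix Completion with a Corrupted Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known polynomial-time guarantees for robust matrix completion stop when half of the observed entries are wrong, unless the errors have random signs. We show that neither a correct majority nor symmetric errors are needed. Suppose that each reading is correct with a constant probability $\alpha>0$ and is otherwise chosen by an adversary, and put $K=\lfloor 1/\alpha\rfloor$. For every bounded $n\times n$ matrix of rank $r$ and every sampling distribution, we use $\mathcal O(nr^{2K}\varepsilon^{-8K-7})$ readings to compute, in polynomial time, $K$ candidates for each entry. Outside a set of positions of probability $\varepsilon$, one candidate is within $\varepsilon$ of the truth. The list size is optimal. If the true value of each entry is more likely than any short interval of wrong values, then leveraged sampling recovers every low-rank matrix exactly from $n\,\mathrm{poly}(r)\log n$ readings, with no incoherence assumption. Under the noisy XOR conjecture, estimation in this plurality model needs a power of $r$ that grows linearly in $1/\alpha$. The proofs rest on a certificate built from stationary points of Tyler's likelihood on the moment curve.

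## I. Introduction

Matrix completion [2] asks for all entries of a low-rank matrix given a few of them. In applications such as recommendation and sensor localization, many of the given entries are wrong. One observes
$$X_{ij}=L_{ij}+S_{ij},\qquad (i,j)\in O,$$
where $L$ has low rank and a fraction $q$ of the errors $S_{ij}$ are nonzero. The standard estimator [3], [4] is
$$\min_Z\ \|Z\|_*+\lambda\sum_{(i,j)\in O}|X_{ij}-Z_{ij}|.\tag{1}$$

Huang, Liu, Du and Tao [1] proposed combining (1) with leverage score sampling, in order to handle corrupted matrices that are not incoherent. Their analysis concerns small $q$, but their experiments succeed up to $q\approx0.6$. The errors in those experiments have random signs, and so they cancel.

Without such cancellation, (1) fails beyond one half. Let $L$ be the all-ones matrix, and let 60% of the readings be uniform on $[-1,0]$. Shrinking $L$ lowers both terms of (1), whatever $\lambda$ is. Yet the answer is evident from the data.

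This leads to two questions: *(1) what can be computed efficiently about a low-rank matrix when most readings are arbitrary?* and *(2) when can the matrix itself still be recovered exactly?*

Our contributions are as follows.

- At every corruption rate below one, we list-decode every bounded low-rank matrix under every sampling distribution. The list size is optimal, and the cost is polynomial in the dimension, the rank and the inverse accuracy together (Theorem 1).
- A plurality of correct readings can replace a majority (Theorem 2). With leveraged sampling, it gives exact recovery of every low-rank matrix (Theorem 3).
- Under the noisy XOR conjecture, the exponent of the rank in Theorem 2 is optimal up to a constant factor (Theorem 4).

Section II reviews related work, and Section III fixes the model. Section IV states the results. Section V proves Theorem 1, and Section VI concludes. The remaining proofs are in the Appendices.

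## II. Related Work

**Notations:** $\|Z\|$, $\|Z\|_*$ and $\|Z\|_\infty$ are the spectral norm, the nuclear norm and the largest absolute entry. For a position $x=(i,j)$ we write $Z_x=Z_{ij}$. For a distribution $\pi$, the inner product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$. The letters $\sigma_s$ denote independent uniform signs, and $C$ denotes absolute constants. Running times count arithmetic operations.

### A. Theory

Without corruption, Chen et al. [5] completed arbitrary matrices from $\mathcal O(nr\log^2n)$ leveraged samples. Hariri [8] reached $\mathcal O(nr\log n)$ with a product law similar to ours. For incoherent matrices, program (1) corrects a small constant fraction of errors with fixed signs [3], [4]. It corrects any constant fraction below one if the signs are random [6], [7]. Table I compares these results with ours.

**Table I.** Polynomial-time guarantees. The corruption rate and the coherence are treated as constants.

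| Ref. | Corruption rate | Errors | Matrix | Samples | Output |
|---|---|---|---|---|---|
| [8] | $0$ | none | any | $nr\log n$, leveraged | exact |
| [4] | small | fixed signs | incoherent | $nr\log^2n$, uniform | exact |
| [7] | any $q<1$ | random signs | incoherent | $nr\,\mathrm{polylog}\,n$, uniform | exact |
| Thm. 1 | any $q<1$ | arbitrary | any bounded | $n\,\mathrm{poly}(r/\varepsilon)$, any law | lists |
| Thm. 3 | any $q<1$ | plurality at resolution $\rho$ | any | $n\,\mathrm{poly}(r/\rho)\log n$, leveraged | exact |

Mixtures of low-rank matrices are a special case of a corrupted majority. Pimentel-Alarcón [9] studied their identifiability, and Chen et al. [10] gave an algorithm for Gaussian measurements.

### B. Algorithm

Algorithms for list-decodable regression [11], [12] return parameter vectors and allow corrupted covariates. They require known covariates that are certifiably anti-concentrated. For corruption rates below one half, rescaling the covariates avoids that requirement [13]. In matrix completion the covariates are themselves unknown.

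We borrow several ideas.

- Finding a polynomial that vanishes on the truth and listing its roots is Sudan's method [14]. Arora and Khot [15] adapted it to real data.
- Our loss is that of Tyler's scatter estimator [16]. It is known to degenerate onto a subspace that holds too large a share of the data [17], [18].
- Inverse moment matrices were used to locate the graph of a function in [19].
- Settling part of the domain in each round resembles the halfspace learner of [20].
- Generalization through the max-norm is due to Srebro and Shraibman [21].

The new step is to fit a separate moment matrix at every position, and to show that every approximate stationary point of the resulting nonconvex loss is useful.

## III. Preliminary

Let $L\in\mathbb R^{n\times n}$ have rank $r\ge1$. Fix $\alpha\in(0,1]$ and put $K=\lfloor1/\alpha\rfloor$.

**Model 1** (arbitrary errors).

- Positions $x_1,\dots,x_m$ are drawn independently from a distribution $\pi$ on $[n]^2$.
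- Hidden flags $\chi_s\in\{0,1\}$ equal $1$ with probability $\alpha$, independently of each other and of the positions.
- If $\chi_s=1$, the reading is $y_s=L_{x_s}$. All other readings are chosen by an adversary who sees $L$, the positions and the flags.

A position drawn twice receives two independent flags. Exact recovery of coherent matrices needs some such convention. To see this, suppose each entry is read at most once, as in [1]. The matrices $e_1e_1^\top$ and $2e_1e_1^\top$ have the same leverage scores, and one corruption turns either into the other. For $q\le1/2$, every method therefore fails on one of them with probability at least $q$. In particular, Theorem 1 of [1] cannot hold as stated, and we do not use it.

**Definition 1** (Leverage Scores). Let $L=U\Sigma V^\top$ be a compact SVD. The leverage scores are $\mu_i=\frac nr\|U^\top e_i\|^2$ and $\nu_j=\frac nr\|V^\top e_j\|^2$. Put
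$$p_i=\frac{1+\mu_i}{2n},\qquad p'_j=\frac{1+\nu_j}{2n},\qquad \omega_{ij}=\sqrt{p_ip'_j}.$$
*Leveraged sampling* is the distribution $\pi_{ij}=p_ip'_j$.

The *max-norm* $\|Z\|_{\max}$ is the least value of $\max_i\|a_i\|\cdot\max_j\|b_j\|$ over all representations $Z_{ij}=\langle a_i,b_j\rangle$. We use three standard facts [21], [22]:

- $\|Z\|_{\max}\le\sqrt{\operatorname{rank}Z}\,\|Z\|_\infty$.
- The max-norm is submultiplicative under entrywise products.
- Its unit ball lies in $1.79$ times the convex hull of the rank-one sign matrices. This is Grothendieck's inequality.

## IV. Leveraged Matrix Completion with a Corrupted Majority

### A. Main Results

**Theorem 1.** *For every $\alpha\in(0,1]$ there are constants $C_\alpha,c_\alpha>0$ and an algorithm, polynomial in $n$ and $m$, with the following property. Let $\|L\|_\infty\le1$, let $\pi$ be arbitrary and unknown, and let $0<\varepsilon\le1$. Under Model 1 with*
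$$m\ge C_\alpha\, n\,r^{2K}\varepsilon^{-8K-7},$$
*the algorithm returns a list $\mathcal L_x$ of at most $K$ numbers for every position $x$. With probability at least $1-e^{-n}$,*
$$\pi\{x:\operatorname{dist}(L_x,\mathcal L_x)>\varepsilon\}\le\varepsilon .$$
*This remains true if each reading with $\chi_s=1$ is perturbed by at most $c_\alpha\varepsilon^{K+1}$.*

*Proof sketch:* Map a reading $y$ to $(1,y,\dots,y^K)\in\mathbb R^{K+1}$. At each position, the true value puts mass $\alpha>1/(K+1)$ on one line. Tyler's loss can then be lowered by moving the scatter matrix toward that line, until the matrix is nearly singular. Its near-kernel is a polynomial that nearly vanishes at the true value. The entrywise powers of $L$ have small max-norm, so this move can be made at all positions at once without overfitting.

**Remark 1.** The list size is optimal for small $\varepsilon$. If all readings are uniform on $K$ separated constants, then each of the $K$ constant matrices satisfies Model 1.

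**Remark 2.** For integer matrices with entries bounded by $B$, scaling by $1/B$ and taking $\varepsilon<1/(2B)$ makes the lists exact after rounding. For a mixture of bounded rank-$r$ matrices, the guarantee applies to every component of weight at least $\alpha$. Theorem 1 also holds, with probability $0.99$, when each entry is read at most once with arbitrary probabilities $p_{ij}$ as in [1] (Appendix A).

To single out one value, we assume that it is the most likely one.

**Model 2** (plurality). Let $\eta,\rho\in(0,1]$.

- The pairs $(x_s,y_s)$ are independent and identically distributed, with $x_s\sim\pi$.
- The law of $y$ given $x$ is unknown and may depend on $x$ and $L$ in any way.
- For every position $x$ and every real $t$,
$$\mathbb P(y=L_x\mid x)\ \ge\ \max\big\{\alpha,\ \eta+\mathbb P(y\ne L_x,\ |y-t|\le\rho\mid x)\big\}.\tag{2}$$

This is a special case of Model 1: flag each correct reading with probability $\alpha/\mathbb P(y=L_x\mid x)$. Below, $c$ denotes constants that depend only on $\alpha$ and $\eta$.

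**Theorem 2.** *Let $\|L\|_\infty\le1$, let $\pi$ be arbitrary and unknown, and let $0<\varepsilon\le1$. Under Model 2 with $m\ge nr^{2K}(2/(\varepsilon\rho))^{c}$, a polynomial-time algorithm returns $\hat L\in[-1,1]^{n\times n}$ such that $\|\hat L-L\|_\pi\le\varepsilon$ with probability at least $1-2e^{-n}$.*

**Theorem 3.** *Let $L$ be any matrix of rank $r$. Suppose that its leverage scores and a number $B\ge\max_x|L_x|/\omega_x$ are known. Use leveraged sampling, and assume Model 2 with $\rho B\omega_x$ in place of $\rho$ at position $x$. If*
$$m\ge n\,(2r/\rho)^{c}\log n,$$
*then Algorithm 1 constructs in polynomial time a convex program whose unique solution is $L$, with probability at least $1-Cn^{-5}$.*

*Proof sketch:* On a list of $K$ points, any smooth score agrees with a polynomial of degree below $K$. Finding the most likely value thus becomes a linear problem in the moments, which gives Theorem 2. Repeating this inside each row and column gives accuracy at every entry. After distant readings are discarded, the correct ones form a majority, and a weighted form of (1) is exact.

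**Remark 3.** Condition (2) holds for all errors when $q<1/2$, with $\eta=1-2q$. It holds for every $q<1$ when the wrong readings have conditional density at most $\Phi$, with $\alpha=1-q$, $\eta=\alpha/2$ and $\rho=\min\{1,\alpha/(4\Phi)\}$. So 99% of the readings may be adversarial values, chosen for each position with knowledge of $L$, as long as they carry a small random jitter. Remark 1 shows that $\eta=0$ is not enough.

**Remark 4.** The number $B\omega_x$ is the a priori size of entry $x$. The least valid $B$ is a smoothed and rescaled form of the $\mu(\infty)$-norm used in [1], [5]. If $L$ has coherence $\mu$, the same proof works for uniform sampling, with $p_i=p'_j=1/n$ and $\mu r$ in place of $r$. The scores then need not be known.

A sample size nearly linear in $r$ is unlikely to be attainable. The *noisy XOR conjecture* (see [23], [24]) concerns a uniform secret $z\in\{\pm1\}^r$ and samples $(x,b)$. Here $x\in[r]^k$ is uniform, $b\in\{\pm1\}$, and $\mathbb E[b\mid x]=\frac12\prod_l z_{x_l}$. It asserts that for fixed $k\ge3$ and $\delta>0$, no polynomial-time algorithm distinguishes $r^{k/2-\delta}$ such samples from uniformly labeled ones with constant advantage.

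**Theorem 4.** *Assume the noisy XOR conjecture, and let $K\ge4$. There are constants $\eta,\rho,\varepsilon>0$ such that, for every $\delta>0$, no polynomial-time algorithm attains the accuracy of Theorem 2 with probability $2/3$ from $nr^{(K-3)/2-\delta}$ uniform samples.*

### B. The Completion Procedure

**Algorithm 1** (Leverage Sampling with a Corrupted Majority)

*Input:* the leverage scores and $r,B,\alpha,\eta,\rho$.

1. Draw four independent batches by leveraged sampling. In steps 2–4, divide each reading by $B\omega_x$.
2. Compute lists from the first batch (Section V).
3. Use the second batch to turn the lists into an estimate that is accurate on average (Appendix B).
4. Use the third batch to repeat steps 2–3 in every row and column. Combine the results into an estimate $\tilde f$ that is accurate everywhere (Appendix C).
5. From the fourth batch, of size $m'$, keep the readings with $|y_s/(B\omega_{x_s})-\tilde f_{x_s}|\le\rho$. Solve
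$$\min_Z\ \|Z\|_*+\frac{3r}{\eta m'}\sum_{s\text{ kept}}\frac{|y_s-Z_{x_s}|}{\omega_{x_s}}.\tag{3}$$

*Output:* the solution of (3).

## V. Proof of Theorem 1

We work in a general setting, because the argument is used again for single rows.

Let $\mathcal X$ be a finite set. Let $\mathcal F\subset\mathbb R^{\mathcal X}$ be a symmetric convex body with a polynomial-time weak membership test, a polynomial outer radius and an inverse-polynomial inner radius. We say that $\mathcal F$ has *complexity* $R\ge1$ if, for all $m'\le m$ and all points $x_1,\dots,x_{m'}$,
$$\mathbb E\sup_{F\in\mathcal F}\sum_{s\le m'}\sigma_sF(x_s)\le\sqrt{Rm'}.$$
A function $f:\mathcal X\to[-1,1]$ is *admissible* if $1,f,\dots,f^{2K}\in\mathcal F$.

**Proposition 1.** *For admissible $f$ in place of $L$, the conclusion of Theorem 1 holds with probability $1-e^{-R}$ once $m\ge C_\alpha R\,\varepsilon^{-8K-7}$. The running time is polynomial in $|\mathcal X|$ and $m$.*

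To deduce Theorem 1, take $\mathcal X=[n]^2$ and $\mathcal F=\{Z:\|Z\|_{\max}\le r^K\}$. Membership is a semidefinite program. The first two facts in Section III show that $L$ is admissible. The expected maximum of the signed sum over the at most $4^n$ rank-one sign matrices is at most $\sqrt{2m'\ln4^n}$. The third fact therefore gives $R=9nr^{2K}$.

For the proof of Proposition 1, put
$$D=K+1,\qquad g=\alpha-\frac1D>0,\qquad v(t)=(1,t,\dots,t^K)^\top,$$
$$\beta=\frac{g\varepsilon}{8D}\Big(\frac\varepsilon5\Big)^{2K},\qquad \zeta=\frac{g\varepsilon}{48},\qquad T=\Big\lceil\frac2g\ln\frac8\varepsilon\Big\rceil .$$
These choices give $3T\zeta\le1$. We allow $|y_s-f(x_s)|^2\le\beta\zeta/K^3$ when $\chi_s=1$, which defines $c_\alpha$. In this section all readings are clipped to $[-1,1]$, which preserves that bound. Expectations are over $x\sim\pi$.

### A. Sufficient Condition for List Decoding

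**Lemma 1.** *Let $P(x)$ be positive semidefinite $D\times D$ matrices with $\operatorname{tr}P(x)\le1$, such that*
$$\mathbb E[1-\operatorname{tr}P]\le\frac\varepsilon4,\tag{4}$$
$$\mathbb E[v(f)^\top Pv(f)]\le\frac{\varepsilon}{8D}\Big(\frac\varepsilon5\Big)^{2K}.\tag{5}$$
*Then the required lists can be computed from $P$.*

*Proof.* Index the coordinates by $0,\dots,K$. At position $x$, let $P_{aa}$ be the largest diagonal entry, and put $Q(t)=(Pv(t))_a/P_{aa}$. This polynomial has degree at most $K$, and its coefficient of $t^a$ is $1$. List the real parts of its roots, computed to within $\varepsilon/2$ and clipped to $[-1,1]$. If $P(x)=0$, return any list.

By Markov's inequality, outside a set of probability $\varepsilon$ we have $\operatorname{tr}P\ge\frac12$ and $v(f)^\top Pv(f)\le\frac1{4D}(\varepsilon/5)^{2K}$. At such a position, Cauchy–Schwarz gives
$$Q(f)^2\le\frac{v(f)^\top Pv(f)}{P_{aa}}\le\frac12\Big(\frac\varepsilon5\Big)^{2K}.$$

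Write $Q(t)=c_0\prod_l(t-z_l)$. Since one coefficient is $1$,
$$1\le|c_0|\prod_l(1+|z_l|)\le|c_0|\prod_l(2+|f-z_l|).$$
If every root were farther than $\varepsilon/2$ from $f$, we would get
$$|Q(f)|\ge\prod_l\frac{|f-z_l|}{2+|f-z_l|}\ge\Big(\frac\varepsilon5\Big)^K,$$
a contradiction. ∎

### B. Construction of the Certificate

Let $\mathcal U\subset\mathbb R^{2K}$ be the set of moment vectors $(u_1,\dots,u_{2K})$ of probability measures on $[-1,1]$, and put $u_0=1$. A vector belongs to $\mathcal U$ exactly when the matrices $(u_{a+b})_{a,b=0}^K$ and $(u_{a+b}-u_{a+b+2})_{a,b=0}^{K-1}$ are positive semidefinite [25]. Define the convex set
$$\mathcal C=\{M=(M_1,\dots,M_{2K})\in\mathcal F^{2K}:\ M(x)\in\mathcal U\text{ for all }x\}.$$
It contains $M^\star=(f,\dots,f^{2K})$.

The moments of the uniform measure are at most $1/3$ in absolute value, and $1\in\mathcal F$. So $\mathcal C$ contains a ball of inverse-polynomial radius around the corresponding constant point. The ellipsoid method [26] therefore optimizes linear functions over $\mathcal C$ to any additive accuracy in polynomial time.

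To $M\in\mathcal C$, with $M_0=1$, attach the matrices
$$A(x)=(M_{a+b}(x))_{a,b=0}^K+\beta I .$$
Their eigenvalues lie in $[\beta,D+1]$. Tyler's loss is
$$\ell(A,y)=\ln\big(v(y)^\top A^{-1}v(y)\big)+\frac1D\ln\det A .$$

Start with $w_0\equiv1$. In round $l=1,\dots,T$, consider
$$\Psi_l(M)=\frac1m\sum_sw_{l-1}(x_s)\,\ell(A(x_s),y_s).$$
Find $M^{(l)}\in\mathcal C$ that is approximately stationary:
$$\langle\nabla\Psi_l(M^{(l)}),\,M-M^{(l)}\rangle\ge-\zeta\qquad\text{for all }M\in\mathcal C.\tag{6}$$
Let $A_l(x)$ be its matrices, and set
$$h_l=\frac\beta D\operatorname{tr}A_l^{-1}\in(0,1],\qquad w_l=w_{l-1}(1-h_l).$$
The certificate is
$$P=\frac\beta D\sum_{l=1}^Tw_{l-1}A_l^{-1}.\tag{7}$$

**Lemma 2.** *A point satisfying (6) can be found in polynomial time.*

*Proof.* The eigenvalue bounds give $|\Psi_l|\le\ln(D(D+1)/\beta)$. Along a segment in $\mathcal C$, each $A(x)$ moves with a velocity $E$ of norm at most $D$. The term $\ln\det A$ is concave. The other term of $\ell$ has second derivative at most
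$$\frac{2\,v^\top A^{-1}EA^{-1}EA^{-1}v}{v^\top A^{-1}v}\le\frac{2D^2}{\beta^2}.$$

Use Frank–Wolfe steps. Minimize the left side of (6) to within $\zeta/2$. If the value found exceeds $-\zeta/2$, then (6) holds. Otherwise move a fraction $\zeta\beta^2/(4D^2)$ of the way to the point found. This lowers $\Psi_l$ by at least $\zeta^2\beta^2/(16D^2)$, so there are polynomially many steps. ∎

### C. Validity of the Certificate

We need uniform convergence, which is proved in Appendix A, and one pointwise inequality.

**Lemma 3.** *Let $z_1,\dots,z_m$ be independent copies of a random variable $z$ that includes a position $x$. Suppose that $\phi(u,z)$ and all its first partial derivatives in $u$ are bounded in absolute value by $\Lambda$, for $u$ in a convex subset of $\mathbb R^d$. With probability at least $1-e^{-dR}$, every $F\in\mathcal F^d$ with values in that subset satisfies*
$$\Big|\frac1m\sum_s\phi(F(x_s),z_s)-\mathbb E\,\phi(F(x),z)\Big|\le5\Lambda d^{3/2}\sqrt{R/m}.$$

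**Lemma 4.** *Let $A\succeq\beta I$ and $t,y\in[-1,1]$. Put*
$$k=v(t)^\top A^{-1}v(t),\qquad h=\frac\beta D\operatorname{tr}A^{-1},\qquad A^\star=v(t)v(t)^\top+\beta I.$$
*The derivative of $\ell(\cdot,y)$ at $A$ in the direction $A^\star-A$ is at most $k/D+h$. If $|y-t|^2\le\beta\zeta/K^3$, it is at most $k/D+h-k+\zeta$.*

*Proof.* The loss is unchanged when $A$ is multiplied by a positive scalar. So its derivative in the direction $A$ is zero. Its derivative in the direction $A^\star$ equals
$$\frac kD+h-\frac{\big(v(t)^\top A^{-1}v(y)\big)^2}{v(y)^\top A^{-1}v(y)}-\frac{\beta\|A^{-1}v(y)\|^2}{v(y)^\top A^{-1}v(y)}.$$
Both subtracted terms are nonnegative, which gives the first claim.

The first subtracted term is the squared length of the projection of $v(t)$ onto $v(y)$ in the inner product given by $A^{-1}$. Hence it is at least
$$k-\frac{\|v(t)-v(y)\|^2}{\beta}\ge k-\frac{K^3|t-y|^2}{\beta}.$$
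This gives the second claim. ∎

Thus a correct reading gains $k$, while an outlier can do no more than withhold that gain.

Put $k_l(x)=v(f(x))^\top A_l(x)^{-1}v(f(x))$. Apply (6) with $M=M^\star$, and use Lemma 4 with $t=f(x_s)$. This gives
$$\frac1m\sum_sw_{l-1}(x_s)\Big[\Big(\chi_s-\frac1D\Big)k_l(x_s)-h_l(x_s)\Big]\le2\zeta.\tag{8}$$

The summand in (8) is a fixed function of $z_s=(x_s,\chi_s)$ and of the $d=2Kl$ numbers $M^{(1)}(x_s),\dots,M^{(l)}(x_s)$. The adversary influences it only through the choice of these points of $\mathcal C$.

The derivative of $A$ with respect to one moment has norm $1$. Hence $k_l\le D/\beta$, each partial derivative of $k_l$ is at most $D/\beta^2$ in absolute value, and each partial derivative of $h_l$ is at most $1/\beta$ in absolute value. So Lemma 3 applies with $\Lambda=2D/\beta^2$. Its error is at most $\zeta$ when
$$m\ge100D^2(2KT)^3\beta^{-4}\zeta^{-2}R,$$
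which follows from $m\ge C_\alpha R\varepsilon^{-8K-7}$. The total failure probability is at most $\sum_le^{-2KlR}\le e^{-R}$.

The flag has mean $\alpha$ and is independent of the position. So (8) gives, in every round,
$$g\,\mathbb E[w_{l-1}k_l]\le\mathbb E[w_{l-1}h_l]+3\zeta=\mathbb Ew_{l-1}-\mathbb Ew_l+3\zeta.\tag{9}$$

**Validating inequality (4).** Coordinate $0$ of $v$ equals $1$. By Cauchy–Schwarz, $k_l\ge1/(A_l)_{00}=1/(1+\beta)\ge\frac12$. Then (9) gives $\mathbb Ew_l\le(1-g/2)\mathbb Ew_{l-1}+3\zeta$, and so
$$\mathbb Ew_T\le e^{-gT/2}+6\zeta/g\le\varepsilon/4 .$$
By (7), $\operatorname{tr}P=\sum_lw_{l-1}h_l=1-w_T$. This proves (4).

**Validating inequality (5).** Summing (9) over $l$ gives $g\sum_l\mathbb E[w_{l-1}k_l]\le1+3T\zeta\le2$. Therefore
$$\mathbb E[v(f)^\top Pv(f)]=\frac\beta D\sum_l\mathbb E[w_{l-1}k_l]\le\frac{2\beta}{Dg}\le\frac\beta g,$$
which is (5).

Lemma 1 now proves Proposition 1, and with it Theorem 1. ∎

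## VI. Conclusion

One half is not a barrier for efficient matrix completion. At any constant corruption rate below one, the entries of a bounded low-rank matrix can be list-decoded with optimal list size. With leveraged sampling, a plurality of correct readings gives exact recovery of every low-rank matrix.

The algorithms are polynomial but not practical, and we report no experiments. Three questions remain open:

- Where between $(K-3)/2$ and $2K$ is the optimal exponent of $r$ in Theorem 2?
- Can the dependence on $1/\varepsilon$ and $1/\rho$ be made logarithmic?
- Can the leverage scores needed in Theorem 3 be learned from such heavily corrupted data?

## Appendix A: Proof of Lemma 3

Maurer's inequality [27] states that for functions $\psi_s$ that are $\Lambda'$-Lipschitz in the Euclidean norm,
$$\mathbb E\sup_F\sum_s\sigma_s\psi_s(F(x_s))\le\sqrt2\,\Lambda'\,\mathbb E\sup_F\sum_{s,a}\sigma_{sa}F_a(x_s).$$
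Here $\Lambda'=\Lambda\sqrt d$, and the last expectation is at most $d\sqrt{Rm}$. By symmetrization, each of the two one-sided suprema in the lemma has mean at most $2\sqrt2\,\Lambda d^{3/2}\sqrt{R/m}$.

Changing one sample changes either supremum by at most $2\Lambda/m$. By McDiarmid's inequality, it exceeds its mean by $2\Lambda\sqrt{dR/m}$ with probability at most $e^{-2dR}$. Since $2e^{-2dR}\le e^{-dR}$, the lemma follows. ∎

For Remark 2, let each position be included in $O$ independently with probability $p_{ij}$. Put $m=\sum p_{ij}$, assumed known, and $\pi_{ij}=p_{ij}/m$. Symmetrization still applies, and $\mathbb E\sqrt{|O|}\le\sqrt m$, so the bound on the means is unchanged. Apply Markov's inequality to the sum of the $T$ suprema in place of McDiarmid's inequality. This multiplies the required $m$ by $\mathcal O(T^2)$, which the bound in Theorem 1 absorbs.

## Appendix B: Proof of Theorem 2

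We prove the general form. Theorem 2 is the case $R=9nr^{2K}$.

**Proposition 2.** *Let $f$ be admissible for a body of complexity $R$. Under Model 2 with $m\ge R(2/(\varepsilon\rho))^c$, a polynomial-time algorithm returns $\hat f:\mathcal X\to[-1,1]$ such that $\|\hat f-f\|_\pi\le\varepsilon$ with probability at least $1-2e^{-R}$.*

*Proof.* **A score maximized by the truth.** Let $\kappa_0(u)=\max\{0,1-|u|/\rho\}$. Fix $x$ and $t\in[-1,1]$, and put $\Delta=\min\{1,|t-f(x)|/\rho\}$. Consider the difference $\kappa_0(f(x)-y)-\kappa_0(t-y)$.

- It equals $\Delta$ when $y=f(x)$.
- It is always at least $-\Delta$.
- It is nonnegative when $|y-t|>\rho$.

By (2),
$$\mathbb E[\kappa_0(f(x)-y)-\kappa_0(t-y)\mid x]\ge\eta\Delta\ge\frac\eta4(t-f(x))^2.\tag{10}$$

Put $\tau=\eta\varepsilon^2/32$ and $H=(2K/(\tau\rho))^K$. Convolve $\kappa_0$ with $K$ centered uniform densities of width $\tau\rho/K$. The result $\kappa$ is $K$ times continuously differentiable and satisfies $|\kappa-\kappa_0|\le\tau$. Its derivatives of order $0,\dots,K$ are bounded by $H$.

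**Reduction to a polynomial.** Apply Proposition 1 to half of the sample, with accuracy $\tau^2/(4^KH^2)$. Pad each list to $K$ points of $[-1,1]$, and let $Q_x$ be the monic polynomial with these roots. Then
$$\mathbb E\,Q_x(f(x))^2\le2\tau^2/H^2.\tag{11}$$

Let $I_{x,y}$ be the Hermite interpolant of $t\mapsto\kappa(t-y)$ at the roots of $Q_x$. Its degree is below $K$. The remainder formula gives
$$|\kappa(t-y)-I_{x,y}(t)|\le H|Q_x(t)|\le\tau+\frac{H^2}{4\tau}Q_x(t)^2 .$$
So the polynomial $G_{x,y}=I_{x,y}-\frac{H^2}{4\tau}Q_x^2$, of degree $2K$, satisfies
$$\kappa_0(t-y)-2\tau-\frac{H^2}{2\tau}Q_x(t)^2\ \le\ G_{x,y}(t)\ \le\ \kappa_0(t-y)+2\tau.\tag{12}$$
In Newton's form of $I_{x,y}$, all divided differences are at most $H$ in absolute value. Hence the absolute values of the coefficients of $G_{x,y}$ sum to at most $\Lambda=4^KH^2/\tau$.

**Selection.** For $M\in\mathcal C$, let $\theta_x$ be a probability measure on $[-1,1]$ with moments $M(x)$. The integral $\int G_{x,y}\,d\theta_x$ is an affine function of $M(x)$. Maximize its average over the second half of the sample, over $M\in\mathcal C$ and to within $\tau$. Output $\hat f=M_1$.

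For large enough $c$, Lemma 3 shows that all these averages are within $\tau$ of their expectations. Compare the maximizer with $M^\star$, and use (11) and (12):
$$\mathbb E\int\kappa_0(t-y)\,d\theta_x(t)\ \ge\ \mathbb E\,G_{x,y}(f(x))-5\tau\ \ge\ \mathbb E\,\kappa_0(f(x)-y)-8\tau .$$
By Jensen's inequality and (10),
$$\|\hat f-f\|_\pi^2\le\mathbb E\int(t-f(x))^2\,d\theta_x(t)\le32\tau/\eta=\varepsilon^2 .$$
This proves the proposition. ∎

## Appendix C: Proof of Theorem 3

Put $f_x=L_x/(B\omega_x)$. This matrix has rank $r$ and entries in $[-1,1]$. The rescaled readings satisfy Model 2 for $f$.

Let $\Pi=UU^\top$, $\Pi'=VV^\top$ and $b=\sqrt{2r}$. Definition 1 gives
$$\Pi_{ii}\le2rp_i,\qquad \Pi'_{jj}\le2rp'_j,\qquad p_i,p'_j\ge\frac1{2n}.\tag{13}$$

For $w\in\mathbb R^n$ and a matrix $Z$, let $w\cdot Z$ be the vector with entries $\langle w,Z_{\cdot j}\rangle_p$. Then $\|w\cdot Z\|_{p'}\le\|w\|_p\|Z\|_\pi$.

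Define $w_i^\star(a)=\Pi_{ia}/\sqrt{p_ip_a}$. The identity $L=\Pi L$ and (13) give
$$f_{i\cdot}=w_i^\star\cdot f,\qquad \|w_i^\star\|_p\le b.\tag{14}$$
The corresponding identity for columns shows that
$$\|u\|_\infty\le b\|u\|_{p'}\quad\text{for every }u\text{ in the row space of }f.\tag{15}$$

Put $\varepsilon_1=\rho/(60r)$. Let $m_1$ be the sample size required by Proposition 2 for complexity $16K^2$, accuracy $\varepsilon_1$ and resolution $\rho/b$. Put $\varepsilon_0=\varepsilon_1/(10m_1)$. Both $m_1$ and $1/\varepsilon_0$ are polynomial in $r/\rho$.

**Step 1: accuracy on average.** Theorem 2 gives $\hat f\in[-1,1]^{n\times n}$ with $\|\hat f-f\|_\pi\le\varepsilon_0$. We condition on $\hat f$.

**Step 2: accuracy in every row and column.** Consider the kernel
$$(j,j')\mapsto\sum_{a=0}^{2K}\langle\hat f_{\cdot j},\hat f_{\cdot j'}\rangle_p^{\,a}$$
on $[n]$. Let $\mathcal F_1\subset\mathbb R^n$ be the Minkowski sum of the unit ball of its reproducing kernel Hilbert space and the cube of radius $2K/\sqrt{m_1}$.

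The kernel's diagonal is at most $2K+1$. So for $m'\le m_1$, the signed sums over $\mathcal F_1$ have expected supremum at most $(\sqrt{2K+1}+2K)\sqrt{m'}$. Thus $\mathcal F_1$ has complexity $16K^2$.

Fix a row $i$, and put $u=f_{i\cdot}/b$ and $\bar u=(w_i^\star\cdot\hat f)/b$. By (14), both take values in $[-1,1]$, and $\|u-\bar u\|_{p'}\le\varepsilon_0$. For $a\le2K$, the power $\bar u^a$ lies in the unit ball of the kernel, with coefficient tensor $(w_i^\star/b)^{\otimes a}$.

The set $J=\{j:|u_j-\bar u_j|>m_1^{-1/2}\}$ has $p'(J)\le m_1\varepsilon_0^2$. Let $\tilde u$ equal $\bar u$ on $J$ and $u$ elsewhere. Then $\|\tilde u^a-\bar u^a\|_\infty\le2K/\sqrt{m_1}$ for $a\le2K$, so $\tilde u$ is admissible for $\mathcal F_1$. Also $\|\tilde u-u\|_{p'}\le\varepsilon_0$.

Run Proposition 2 on $m_1$ readings from row $i$, divided by $b$. If every reading in $J$ were replaced by $\tilde u_j$, Model 2 would hold for $\tilde u$ with resolution $\rho/b$. This replacement affects the sample with probability at most $m_1^2\varepsilon_0^2\le0.01$. So with probability at least $0.9$, the output is within $2\varepsilon_1$ of $u$ in $L^2(p')$.

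Repeat $C\log n$ times, and choose an output that is within $4\varepsilon_1$ of more than half of the outputs. It is within $6\varepsilon_1$ of $u$ with probability at least $1-n^{-7}$. By (13), a batch of $Cnm_1\log n$ draws supplies enough readings for all rows and columns, except with probability $n^{-6}$.

Treat the columns in the same way. With $\delta=6b\varepsilon_1$, we obtain matrices $f^{\rm row}$ and $f^{\rm col}$ such that
$$\|f^{\rm row}_{i\cdot}-f_{i\cdot}\|_{p'}\le\delta,\qquad\|f^{\rm col}_{\cdot j}-f_{\cdot j}\|_p\le\delta\qquad\text{for all }i,j.$$

**Step 3: accuracy at every entry.** For each $i$, find $w_i$ with
$$\|w_i\|_p\le b,\qquad \|w_i\cdot\hat f-f^{\rm row}_{i\cdot}\|_{p'}\le2\delta.$$
This is a convex problem, and $w_i^\star$ attains a residual of at most $b\varepsilon_0+\delta\le7\delta/6$.

The vector $w_i\cdot f-f_{i\cdot}$ lies in the row space of $f$, and its $L^2(p')$ norm is at most $4\delta$. By (15), its entries are at most $4b\delta$ in absolute value. Put $\tilde f_{i\cdot}=w_i\cdot f^{\rm col}$. Then
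$$\|\tilde f-f\|_\infty\le b\delta+4b\delta=\rho .$$

**Step 4: exact recovery.** Condition on $\tilde f$. In the last batch, let $\xi_s=1$ if reading $s$ is correct, $\xi_s=-1$ if it is wrong and kept, and $\xi_s=0$ otherwise. All correct readings are kept, so (2) gives $\mathbb E[\xi_s\mid x_s]\ge\eta$.

Let $\mathcal P(Z)=\Pi Z+Z\Pi'-\Pi Z\Pi'$ and $\mathcal P^\perp(Z)=Z-\mathcal P(Z)$. Define the norms
$$\|Z\|_{1,\omega}=\sum_x\omega_x|Z_x|,\qquad N(Z)=r\|Z\|_{1,\omega}+\|\mathcal P^\perp Z\|_*.$$
Put
$$Y(Z)=\frac1{m'}\sum_s\frac{\xi_s|Z_{x_s}|}{\omega_{x_s}},\qquad \Xi=\sup_{N(Z)\le1}|Y(Z)-\mathbb EY(Z)|.$$
Since $\pi_x=\omega_x^2$, we have $\mathbb EY(Z)\ge\eta\|Z\|_{1,\omega}$. By (13), $|(UV^\top)_x|\le2r\omega_x$.

Use the subgradient inequality for the nuclear norm, and the triangle inequality at the wrong readings. Replacing $L$ by $L+Z$ then raises (3) by at least
$$\langle UV^\top,Z\rangle+\|\mathcal P^\perp Z\|_*+\frac{3r}\eta Y(Z)\ \ge\ \Big(1-\frac{3r}\eta\,\Xi\Big)N(Z).$$
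It remains to show that $\Xi<\eta/(3r)$.

Write $x_s=(i_s,j_s)$ and $W=\frac1{m'}\sum_s\sigma_se_{i_s}e_{j_s}^\top/\omega_{x_s}$. Since $\langle W,Z\rangle=\langle\mathcal PW,Z\rangle+\langle W,\mathcal P^\perp Z\rangle$,
$$\sup_{N(Z)\le1}|\langle W,Z\rangle|\le\Theta:=\max\Big\{\|W\|,\ \max_x\frac{|(\mathcal PW)_x|}{r\omega_x}\Big\}.$$
Symmetrization and the contraction principle [28, Theorem 4.12] give $\mathbb E\,\Xi^k\le\mathbb E(4\Theta)^k$ for all $k\ge1$.

The matrix $W$ is an average of independent centered terms. Each has norm at most $2n$, and both of its matrix variances equal $nI$.

For $x=(i',j')$, the number $(\mathcal PW)_x/(r\omega_x)$ is an average of the terms
$$\sigma\,\frac{\Pi_{i'i}\mathbf 1_{j=j'}+\mathbf 1_{i=i'}\Pi'_{j'j}-\Pi_{i'i}\Pi'_{j'j}}{r\,\omega_{i'j'}\,\omega_{ij}} .$$
By (13), each is at most $2/p'_{j'}+2/p_{i'}+4r\le12n$ in absolute value. Its variance is $\|\mathcal P(e_{i'}e_{j'}^\top)\|_F^2/(r\omega_x)^2\le8n$.

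The scalar and matrix Bernstein inequalities [29] give
$$\mathbb P(\Theta>t)\le4n^2\exp\Big(-\frac{m't^2}{16n+8nt}\Big).$$
So for $k=\lceil6\ln n\rceil$ and $m'\ge n\log n$, we have $(\mathbb E\,\Xi^k)^{1/k}\le C\sqrt{n\log n/m'}$. By Markov's inequality, $\Xi<\eta/(3r)$ with probability at least $1-n^{-6}$ once $m'\ge Cnr^2\eta^{-2}\log n$.

The four steps use $n(2r/\rho)^c\log n$ readings in total, and they fail with probability at most $Cn^{-5}$. ∎

## Appendix D: Proof of Theorem 4

**The instance.** Put $k=K-1$ and $n=r^k$. Index the rows by tuples $x\in[r]^k$. Give each column $j$ an independent uniform secret $z^{(j)}\in\{\pm1\}^r$, and let
$$L_{xj}=\frac1k\sum_{l=1}^kz^{(j)}_{x_l}.$$
This matrix has rank at most $r$. Its entries lie in a set $\mathcal V\subset[-1,1]$ of $K$ points with spacing $2/k$. The value $t$ of an entry determines the product $e(t)$ of its $k$ signs.

Put $\phi(t)=e(t)(1,t)\in\mathbb R^2$ and $u_y=\phi(y)/\|\phi(y)\|$. Let $\bar u$ be the average of $u_y$ over $y\in\mathcal V$. An entry of value $t$ is read as $y\in\mathcal V$ with probability
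$$\frac1K\Big(1+\frac18\langle\phi(t),u_y-\bar u\rangle\Big).\tag{16}$$

No two of the vectors $\phi(t)$ are parallel. So (16) has a strict maximum at $y=t$, and this maximum exceeds $1/K\ge\alpha$. Model 2 therefore holds with $\rho=1/(2k)$ and a constant $\eta>0$. Put $\varepsilon=1/(100k)$.

**Simulation.** Assign the unknown XOR secret $z$ to a uniformly random column, and generate the other columns directly. For a tuple $x$ of value $t$ in that column, an XOR sample has $\mathbb E[b\mid x]=\phi_1(t)/2$.

The coordinate $\phi_2(t)$ is the average of the $k$ products that omit one sign. To simulate it, guess $z_1$ once; both guesses will be tried. Then proceed as follows.

1. Wait for an XOR sample whose last index is $1$.
2. Delete that index and multiply the label by the guess.
3. Insert a uniform index at a uniform place in the tuple.

With the right guess, the new tuple is uniform and $\mathbb E[b\mid x]=\phi_2(t)/2$.

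To produce a reading, choose $a\in\{1,2\}$ uniformly and obtain $(x,b)$ for coordinate $a$. Output $y$ with probability $\frac1K\big(1+\frac b2(u_y-\bar u)_a\big)$. This reproduces (16).

**The test.** Suppose that an algorithm as in the theorem exists. We may assume that $\delta$ is small. The chosen column receives $r^{k/2-1-\delta}$ draws in expectation, and each costs at most $r$ XOR samples in expectation. So $r^{k/2-\delta/2}$ XOR samples suffice with probability $1-o(1)$.

With the right guess, the chosen column is uniform and independent of the simulated instance. By Markov's inequality, with probability at least $0.66-o(1)$ the mean squared error in that column is at most $1/(100k^2)$. Rounding to $\mathcal V$ and applying $e$ then gives the correct parity on 99% of the tuples.

This predictor agrees with a fresh XOR label with probability at least $0.745$. Any predictor agrees with a uniform label with probability $1/2$. A further $\mathcal O(\log r)$ samples distinguish the two cases, contrary to the conjecture. ∎
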